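# The variational maximum principle for semi-linear hyperbolic systems whose characteristic speeds may coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control by initial and boundary values of a diagonal semi-linear hyperbolic system in one space variable. The speeds are continuously differentiable and each keeps its sign, but they may cross or coincide on arbitrary sets. A needle variation can then branch along countably many characteristics. We compute the first variation of the cost at almost every point and obtain a maximum principle for a countable system of ordinary differential equations. We also determine exactly for which speeds the known variational maximum principle remains valid for all data. An example shows that infinitely many branches may be needed, and that this validity is not determined by the set on which the speeds coincide.

**Keywords:** optimal control; non-strictly hyperbolic systems; boundary control; needle variation; necessary optimality condition

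**AMS Subject Classifications:** 49K20; 35L50; 93C20

## 1. Introduction

A needle variation of the initial or boundary values of a hyperbolic system is not smoothed out. It travels along thin bands of characteristics with an amplitude that does not tend to zero. For this reason the pointwise maximum principle fails [11], although its linearized form holds [6].

Following work of Srochko on distributed controls [10], Arguchintsev and Poplevko found a substitute, the variational maximum principle [1,2,4]. At almost every boundary point, the optimal control solves an auxiliary problem for ordinary differential equations on the characteristics issuing from that point. Later variants treat, for example, linear systems with dynamic boundary conditions [3].

In [2] the speeds are supposed to be everywhere distinct, and this is presented as a notational convenience. We ask what the principle becomes without that supposition. If the speeds are identical within groups and distinct between groups, one only has to group the equations, and we claim no novelty for that case. In general something else happens. While two speeds agree, a needle in one family feeds a characteristic of the other, which need not issue from the point of variation. When the speeds separate, that characteristic leaves with a needle of its own, and the process can repeat indefinitely.

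Theorem 3.1 gives the exact first variation, and hence a maximum principle, for arbitrary $C^1$ speeds of constant sign. Theorem 4.1 gives a necessary and sufficient condition on such speeds for the principle of [2] to hold in every problem. Both are illustrated in Section 5.

Branching of jump singularities in non-strictly hyperbolic systems was studied by Micheli [8], and nonlinear superposition of concentrated waves by Rauch and Reed [9]. These are the closest analytic precedents known to us, but their results are not used below. The method of separating the characteristic bands in the increment formula is taken from [2].

## 2. Problem statement

In the rectangle $P=S\times T$, $S=[s_0,s_1]$, $T=[t_0,t_1]$, consider the system

$$
\frac{\partial x}{\partial t}+\mathbf A(s,t)\frac{\partial x}{\partial s}=f(x,s,t),\qquad \mathbf A=\operatorname{diag}(a_1,\dots,a_n). \tag{1}
$$

Let $x^+$ and $x^-$ consist of the components with positive and negative speeds. The initial-boundary conditions are

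$$
x(s,t_0)=p(u(s),s),\quad x^+(s_0,t)=g^{(1)}(u^{(1)}(t),t),\quad x^-(s_1,t)=g^{(2)}(u^{(2)}(t),t). \tag{2}
$$

The controls are bounded and measurable, with values in arbitrary prescribed subsets of finite-dimensional spaces. Let $\Gamma$ consist of the sides $t=t_1$, $s=s_0$ and $s=s_1$, with coordinate $\sigma$ equal to $s$ or $t$. We minimize

$$
J=\int_\Gamma F(x,\sigma)\,d\sigma+\iint_P\Phi(x,s,t)\,ds\,dt. \tag{3}
$$

On these three sides $F$ depends only on the outgoing components, namely $x$, $x^-$ and $x^+$, respectively. We make the following suppositions:

(i) each $a_i\in C^1(P)$ is everywhere positive, everywhere negative or identically zero;

(ii) $p,g^{(1)},g^{(2)}$ are continuous in the control, Borel in the second argument, and bounded for bounded control values;

(iii) $f$, $\Phi$ and $F$ (on each side) are continuous together with their derivatives in $x$, and $f_x$ is bounded.

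Nothing is assumed about the differences $a_i-a_j$. We write $|z|=\sum|z_i|$ for vectors and $|E|$ for Lebesgue measure. Let $L$ be a Lipschitz constant in $x$ of all the $f_i$.

Extend the $a_i$ to the strip $\mathbb R\times T$, keeping their signs, as $C^1$ functions that are bounded together with their derivatives. Let $\gamma_i(\alpha,t)$ solve $ds/dt=a_i(s,t)$ with $\gamma_i(\alpha,t_0)=\alpha$, and let $\pi_i(\cdot,t)$ be the inverse of $\gamma_i(\cdot,t)$. For some $K$ we have $K^{-1}\le\partial_\alpha\gamma_i\le K$.

A *characteristic* is a pair $c=(i,\alpha)$, with *family* $i$ and *label* $\alpha$. We put $\gamma_c(t)=\gamma_i(\alpha,t)$ and $T_c=\{t:\gamma_c(t)\in S\}$. The set $T_c$ is a segment or is empty.

We take Borel representatives of the controls. Successive approximations then give a unique bounded Borel solution $x$ satisfying the integrated $i$-th equation along every $i$-characteristic. Any convention may be used on the finitely many characteristics through corners. Outside $P$ we continue $x_i$ as a constant along $i$-characteristics, and as zero along those that miss $P$.

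The three controls are treated alike. Fix one side $\Sigma$ in (2), with coordinate $\xi$, and freeze the other two controls. Denote the control on $\Sigma$ by $u$, its set of values by $U$, the boundary function by $p$, and the set of indices prescribed on $\Sigma$ by $I$.

For $i\in I$, let $e_i(\xi)$ be the label of the $i$-characteristic entering at $\xi$. Let $\sigma_i(\alpha)\in\Gamma$ be the exit point of $(i,\alpha)$. Put $\nu_i=1$ on the horizontal sides and $\nu_i=|a_i|$ on the vertical ones. Away from corners, $e_i$ and $\sigma_i$ are local $C^1$ diffeomorphisms, and

$$
\partial_\alpha\gamma_i\,|e_i'|=\nu_i\ \text{ at the entrance},\qquad \partial_\alpha\gamma_i=\nu_i|\sigma_i'|\ \text{ at the exit}. \tag{4}
$$

## 3. Necessary optimality condition

Two different characteristics $c,c'$ are *in contact* if the set $\{t:\gamma_c(t)=\gamma_{c'}(t)\in S\}$ has positive measure. This measure is the *duration* of the contact. For fixed $c$, and $c'$ ranging over one family, these sets are disjoint. Hence $c$ has at most countably many contacts.

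The characteristics $(i,e_i(\xi))$, $i\in I$, are the *roots* at $\xi$. The *bundle* $G=G(\xi)$ consists of the roots and all characteristics joined to them by finite chains of contacts. It is at most countable and depends only on the speeds.

Fix an admissible process $\{u,x\}$ and put $H=\langle\psi,f\rangle-\Phi$. Let $\psi$ be the bounded Borel solution of the conjugate problem

$$
\Big(\frac{d\psi_i}{dt}\Big)_A+\partial_sa_i\,\psi_i=-H_{x_i},\qquad \nu_i\psi_i=-F_{x_i}\ \text{ at the exit points of family } i, \tag{5}
$$

where the derivative is taken along $i$-characteristics. With $x$ and $\psi$ evaluated at the current point, define for $z\in\mathbb R^n$

$$
\begin{aligned}
D(z,s,t)&=f(x+z,s,t)-f(x,s,t),\\
R(z,s,t)&=H(\psi,x,s,t)+\langle H_x(\psi,x,s,t),z\rangle-H(\psi,x+z,s,t),\\
\bar R(z,\sigma)&=F(x+z,\sigma)-F(x,\sigma)-\langle F_x(x,\sigma),z\rangle .
\end{aligned}
$$

Outside $P$ put $D=0$ and $R=0$.

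Given scalar functions $z_c(t)$, $c\in G$, form the vector $Z(s,t)$ as follows: $Z_j(s,t)=z_c(t)$ if $c=(j,\pi_j(s,t))$ belongs to $G$, and $Z_j(s,t)=0$ otherwise. For $v\in U$ put $q_i=p_i(v,\xi)-p_i(u(\xi),\xi)$, and consider the countable system

$$
\begin{gathered}
\dot z_c(t)=D_i\big(Z(\gamma_c(t),t),\gamma_c(t),t\big),\qquad c=(i,\alpha)\in G,\\
z_c(t_0)=q_i\ \text{ for roots},\qquad z_c(t_0)=0\ \text{ otherwise}.
\end{gathered} \tag{6}
$$

A *system of widths* on $G$ is a family of positive solutions $w_c$ of the equations $\dot w_c=\partial_sa_i(\gamma_c(t),t)\,w_c$ with three properties:

- $w_c=\nu_i$ at the entrance point if $c$ is a root;
- $w_c(t)=w_{c'}(t)$ for almost all $t$ at which $\gamma_c(t)=\gamma_{c'}(t)$;
- the exit value $\omega_c$ of $w_c/\nu_i$ is the same for members with the same exit point.

There is at most one such system, because every member is joined to a root by contacts. Write $w(s,t)$ and $\omega(\sigma)$ for the common values. Let $G_t=\{\gamma_c(t):c\in G\}$ and let $\partial G$ be the set of exit points, each point being counted once. Put

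$$
\Lambda(v,\xi)=-\sum_{i\in I}(\nu_i\psi_i)(\xi)\,q_i+\int_T\sum_{s\in G_t}w\,R(Z,s,t)\,dt+\sum_{\sigma\in\partial G}\omega\,\bar R(Z,\sigma). \tag{7}
$$

**THEOREM 3.1** *Suppose (i)–(iii), and let $\{u,x\}$ be admissible. For almost every $\xi\in\Sigma$ and every $v\in U$, the bundle has a system of widths, (6) has a unique bounded solution, and (7) converges absolutely. If $u_\varepsilon=v$ on $(\xi-\varepsilon,\xi]$ and $u_\varepsilon=u$ elsewhere, then*

$$
\lim_{\varepsilon\downarrow0}\frac{J(u_\varepsilon)-J(u)}{\varepsilon}=\Lambda(v,\xi).
$$

*In particular, an optimal process satisfies the maximum condition*

$$
-\Lambda(u(\xi),\xi)=\max_{v\in U}\,[-\Lambda(v,\xi)]=0\qquad\text{for almost all }\xi\in\Sigma. \tag{8}
$$

*Proof.* **Step 1. Choice of $\xi$.** For $i\ne j$ put $\chi^t_{ij}(\alpha)=\pi_j(\gamma_i(\alpha,t),t)$. This is a $C^1$ diffeomorphism of $\mathbb R$. We claim that there are times $\tau_1,\tau_2,\dots$ such that, for all $i\neq j$ and almost all $\alpha$, every $j$-characteristic in contact with $(i,\alpha)$ has label $\chi_{ij}^{\tau_k}(\alpha)$ for some $k$.

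Choose the $\tau_k$ independently and uniformly in $T$. Let $\mu(\alpha)$ be the measure of the set of $t$ for which $\chi^t_{ij}(\alpha)$ labels a characteristic in contact with $(i,\alpha)$ and differs from all $\chi_{ij}^{\tau_k}(\alpha)$. The duration of contact is Borel in $(\alpha,t)$, so $\mu$ is jointly measurable in $\alpha$ and the sequence. For fixed $\alpha$, each of the countably many sets of contact times almost surely contains some $\tau_k$, so $\mu(\alpha)=0$ almost surely. By Fubini's theorem, some sequence gives $\mu=0$ almost everywhere for all $i\ne j$. A missed contact would make $\mu(\alpha)$ positive, so the claim follows.

A *chart* of family $i$ is a map obtained from one of the $e_l$ by successively applying finitely many maps $\chi^{\tau_k}$ with matching families, the last family being $i$. There are countably many charts, and each is $C^1$ with non-vanishing derivative. Thus, for any null set of labels, almost every $\xi$ is sent outside that set by all charts.

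By induction along chains of contacts, for almost every $\xi$ each $c\in G(\xi)$ has the form $(i,h_c(\xi))$ with a chart $h_c$. For roots we take $h_c=e_i$. We may also suppose that no member passes through a corner. Put

$$
\lambda_c=|h_c'(\xi)|,\qquad w_c(t)=\lambda_c\,\partial_\alpha\gamma_i(h_c(\xi),t).
$$

Two $C^1$ functions of one variable can have equal values and unequal derivatives only at countably many points. Apply this, for each fixed $t$, to the functions $\gamma_i(h(\cdot),t)$, where $h$ is a chart, and use Fubini's theorem. Apply it also to the functions $\sigma_i\circ h$. For almost every $\xi$ and all members $c,c'$, of families $i,j$, we obtain

$$
\begin{aligned}
\partial_\xi\gamma_i(h_c(\xi),t)&=\partial_\xi\gamma_j(h_{c'}(\xi),t)&&\text{for a.e. $t$ with }\gamma_c(t)=\gamma_{c'}(t),\\
(\sigma_i\circ h_c)'(\xi)&=(\sigma_j\circ h_{c'})'(\xi)&&\text{if the exit points coincide}.
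\end{aligned} \tag{9}
$$

By (4), the $w_c$ form a system of widths.

Finally, let $Q(z,\alpha,t)$ be continuous in $z$, Borel in $(\alpha,t)$ and bounded for bounded $z$. For almost every $\alpha$ and every $m$,

$$
\frac1\varepsilon\int_{|\alpha'-\alpha|<\varepsilon}\int_T\max_{|z|\le m}|Q(z,\alpha',t)-Q(z,\alpha,t)|\,dt\,d\alpha'\to0. \tag{10}
$$

This is Lebesgue's differentiation theorem for Bochner integrable functions [7, Chapter II], applied in the separable space $L^1(T;C(\{|z|\le m\}))$. Discarding another null set of $\xi$, we require (10) at the labels of all members, for $D$ and $R$ evaluated at $(z,\gamma_i(\alpha,t),t)$. We require its analogue without $t$ for $\bar R$ at all exit points. We also require that analogue at $\xi$ for the function $p_i(v,\xi)-p_i(u(\xi),\xi)$ and for its product with $\nu_i\psi_i$, with $v$ in the role of $z$.

None of the discarded sets depends on $v$. Fix $\xi$ outside them, and fix $v$. Below, $C$ denotes constants independent of $\varepsilon$ and of the parameter $\delta$.

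**Step 2. Two estimates.** For almost every $t$, members that meet at time $t$ satisfy $\lambda_c\le K^2\lambda_{c'}$, by (9). At most $n$ members pass through any point. Therefore, for any functions $z_c$ and almost every $t$,

$$
\sum_c\lambda_c|Z(\gamma_c(t),t)|\le nK^2\sum_c\lambda_c|z_c(t)|. \tag{11}
$$

System (6) is Lipschitz in the supremum norm, so successive approximations converge to its unique bounded solution. Start them from zero, and let $N_k(t)=\sum_c\lambda_c\max_{\tau\le t}|z_c^{(k)}(\tau)|$. By (11),

$$
N_{k+1}(t)\le C+nLK^2\int_{t_0}^tN_k\,d\tau .
$$

Induction and Fatou's lemma give, with $\|z_c\|=\max_T|z_c|$,

$$
\sup_c\|z_c\|+\sum_c\lambda_c\|z_c\|\le C. \tag{12}
$$

On bounded sets $|R|+|\bar R|\le C|z|$. Also $w_c,\omega_c\le C\lambda_c$. Hence (7) converges absolutely.

Call a function $y$ on the strip *$(\delta,\eta)$-small* if $|y_i|\le\delta+\rho_i\circ\pi_i$ for all $i$, where the $\rho_i\ge0$ are Borel and $\sum_i\int\rho_i\le\eta$. Suppose that $y$ is bounded, Borel and compactly supported, and that for such $\rho_i$

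$$
|y_i(\gamma_i(\alpha,t),t)|\le\delta+\rho_i(\alpha)+L\int_{t_0}^t|y(\gamma_i(\alpha,\tau),\tau)|\,d\tau \tag{13}
$$

holds everywhere. Then $y$ is $(C\delta,C\eta)$-small.

To see this, put $\hat y_i=(|y_i|-\delta e^{nL(t-t_0)})_+$. Then $\hat y$ satisfies (13) with $\delta=0$. Thus $M(t)=\int|\hat y(s,t)|\,ds$ satisfies $M(t)\le K\eta+nLK^2\int_{t_0}^tM$, whence $M\le C\eta$. The functions $\rho_i(\alpha)+L\int_T|\hat y(\gamma_i(\alpha,\tau),\tau)|\,d\tau$ are the required majorants.

In particular, the state increment $\Delta x$ caused by $u_\varepsilon$ is uniformly bounded and $(0,C\varepsilon)$-small.

**Step 3. An approximate increment.** Fix $\delta\in(0,1)$. Choose a finite set $G'\subset G$ containing the roots such that

$$
\sum_{c\notin G'}\lambda_c\|z_c\|\le\delta .
$$

Let $N$ be the number of elements of $G'$. Add to $G'$ all characteristics having a contact of duration at least $\delta/N$ with one of its members. The resulting set $G''\subset G$ is finite. Let $Z''$ be formed like $Z$, using only the members of $G''$.

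For $c\in G''$ of family $i$, let $B_c$ be the band consisting of the points

$$
P_c^\varepsilon(\theta,t)=\big(\gamma_i(h_c(\xi-\varepsilon\theta),t),\,t\big),\qquad 0\le\theta<1,\quad t\in T.
$$

Its area element is $\varepsilon(w_c(t)+o(1))\,d\theta\,dt$. For small $\varepsilon$, bands of the same family are disjoint. Define $X_i=z_c(t)$ on each band $B_c$ of family $i$, and $X_i=0$ elsewhere. By (12), $X$ is uniformly bounded and $(0,C\varepsilon)$-small for small $\varepsilon$.

Relation (9) has the following consequence.

(∗) *For almost every $(\theta,t)$, and all $\varepsilon$ small enough depending on $(\theta,t)$, the point $P_c^\varepsilon(\theta,t)$ lies in $B_{c'}$ if and only if $\gamma_c(t)=\gamma_{c'}(t)$. In particular, $X(P^\varepsilon_c(\theta,t))=Z''(\gamma_c(t),t)$.*

Indeed, if $\gamma_c(t)\ne\gamma_{c'}(t)$, the sections of the two bands at time $t$ are eventually disjoint. Otherwise they have a common end point, the same direction and asymptotically equal lengths.

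**Step 4. The error.** We prove that for sufficiently small $\varepsilon$

$$
y=\Delta x-X\quad\text{is }(C\delta,C\delta\varepsilon)\text{-small}. \tag{14}
$$

Along $j$-characteristics, $(d\Delta x_j/dt)_A=D_j(\Delta x,s,t)$ and $(dX_j/dt)_A=D_j(X,s,t)+\mathcal E_j$. Here $\mathcal E_j=\dot z_c-D_j(X,s,t)$ on each band $B_c$ of family $j$, and $\mathcal E_j=-D_j(X,s,t)$ on the complement $O_j$ of these bands.

By the choice of $\xi$, the initial value $y(\cdot,t_0)$ has $L^1$ norm $o(\varepsilon)$. In view of (13), it suffices to bound $|\mathcal E_j|$ by a sum of two terms. The first must have integral at most $C\delta\varepsilon$ over the strip. The second must have integral at most $C\delta$ along every $j$-characteristic.

On a band $B_c$ of family $j$, (10), (∗) and dominated convergence give

$$
\limsup_{\varepsilon\downarrow0}\frac1\varepsilon\iint_{B_c}|\mathcal E_j|\,ds\,dt\le L\int_Tw_c\,|Z-Z''|(\gamma_c(t),t)\,dt.
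$$

Apply (11) to the functions $z_c$ with $c\notin G''$. It shows that the sum of the right sides over $c\in G''$ is at most $C\delta$.

On $O_j$ we have $|\mathcal E_j|\le L\sum\|z_c\|\,\mathbf 1_{B_c\cap P}$, summed over the members of $G''$ that are not of family $j$. The terms with $c\notin G'$ have total integral at most $C\delta\varepsilon$. For $c\in G'$, divide the times $t$ into three sets.

1. Times outside $T_c$. The corresponding part of $B_c\cap P$ has area $o(\varepsilon)$.
2. Times in $T_c$ at which $c$ meets a member of $G''$ of family $j$. By (∗), the corresponding part of $B_c\cap O_j$ has area $o(\varepsilon)$.
3. The remaining times, which form a set $T_{cj}$.

Let $m_{cj}$ be the image of Lebesgue measure on $T_{cj}$ under $t\mapsto\pi_j(\gamma_c(t),t)$. Its atoms are contacts of $c$ with characteristics outside $G''$, so each has mass less than $\delta/N$. Consequently all sufficiently short intervals have $m_{cj}$-measure at most $2\delta/N$. Otherwise, by compactness, shrinking intervals would accumulate at an atom of mass at least $2\delta/N$.

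The characteristic $(j,\beta)$ can lie in $B_c$ at time $t$ only if $|\pi_j(\gamma_c(t),t)-\beta|\le2K^2\lambda_c\varepsilon$. For small $\varepsilon$, uniformly in $\beta$, it therefore spends time at most $2\delta/N$ in $B_c$ during $T_{cj}$. Summing over the $N$ members of $G'$ and using (12), we find that the third set contributes at most $C\delta$ along every $j$-characteristic. This proves (14).

**Step 5. The cost.** Along an $i$-characteristic in $P$, (5) gives

$$
\frac d{dt}\big(\partial_\alpha\gamma_i\,\psi_i\,\Delta x_i\big)=\partial_\alpha\gamma_i\,\big(\psi_iD_i(\Delta x)-H_{x_i}\Delta x_i\big). \tag{15}
$$

Integrate in $t$ and $\alpha$, use (4), and sum over $i$. Writing $\Delta p$ for the increment of the boundary values, we obtain the exact formula

$$
J(u_\varepsilon)-J(u)=-\sum_{i\in I}\int_{\xi-\varepsilon}^{\xi}\nu_i\psi_i\,\Delta p_i\,d\xi'+\iint_PR(\Delta x)\,ds\,dt+\int_\Gamma\bar R(\Delta x)\,d\sigma. \tag{16}
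$$

The first term, divided by $\varepsilon$, tends to the first term of (7).

To replace $\Delta x$ by $X$ we use a splitting in the manner of Brezis and Lieb [5]. By (iii), $R_z$ and $\bar R_z$ have a common modulus of continuity $\varpi$ in $z$ on the relevant bounded set, uniformly in the point. Since $R(0)=0$ and $R_z(0)=0$,

$$
|R(X+y)-R(X)|\le|R(y)|+\int_0^1|\langle R_z(\theta X+y)-R_z(\theta X),X\rangle|\,d\theta\le\varpi(|y|)\,(|X|+|y|).
$$

By (14), $|y|\le C\delta+\rho$, where $\rho=\sum\rho_i\circ\pi_i$ has integral at most $C\delta\varepsilon$. Where $\rho\le\delta$, use the preceding inequality and the bound $\iint(|X|+|y|)\le C\varepsilon$ from Steps 2 and 3. Where $\rho>\delta$, use $|R(X+y)-R(X)|\le C|y|\le C\rho$. It follows that

$$
\iint_P|R(\Delta x)-R(X)|\,ds\,dt\le C\big(\varpi(C\delta)+\delta\big)\varepsilon .
$$

The same argument applies to $\bar R$ on $\Gamma$, where only outgoing components are retained and (4) bounds the integrals of their majorants.

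The function $R(X)$ vanishes outside the bands. Integrate it over each band, dividing by the number of bands that contain the current point. By (10) and (∗),

$$
\frac1\varepsilon\iint_PR(X)\,ds\,dt\to\int_T\sum_{s\in G_t}w\,R(Z'',s,t)\,dt.
$$

The second line of (9) gives the analogue of (∗) for the exit intervals of the bands. Since the $z_c$ are continuous, we get in the same way

$$
\frac1\varepsilon\int_\Gamma\bar R(X)\,d\sigma\to\sum_{\sigma\in\partial G}\omega\,\bar R(Z'',\sigma).
$$

Replacing $Z''$ by $Z$ changes these two limits by at most $C\sum_{c\notin G''}\lambda_c\|z_c\|\le C\delta$. Thus

$$
\limsup_{\varepsilon\downarrow0}\Big|\frac{J(u_\varepsilon)-J(u)}\varepsilon-\Lambda(v,\xi)\Big|\le C\big(\varpi(C\delta)+\delta\big).
$$

Let $\delta\to0$. Condition (8) follows because $\Lambda(u(\xi),\xi)=0$. $\square$

## 4. Validity of the condition without branching

On the root $c$ of family $i$, let $\zeta_i$ solve (6) with all other components of $Z$ replaced by zero. Let $\Delta_i$ denote the increment of a function when $x_i$ alone is replaced by $x_i+\zeta_i$. Put

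$$
\Lambda_0(v,\xi)=\sum_{i\in I}\Big\{\omega_c\,\Delta_iF+\int_{T_c}w_c\Big(\Delta_i\Phi-\sum_{j\ne i}\psi_j\,\Delta_if_j\Big)dt\Big\},
$$

where $\Delta_iF$ is taken at the exit point. In our notation, the principle of [2, Theorem 3.1] reads

$$
\Lambda_0(v,\xi)\ge0\quad\text{for all }v\in U,\ \text{ at almost every }\xi\in\Sigma. \tag{17}
$$

**THEOREM 4.1** *Fix speeds satisfying (i), and a side $\Sigma$. The following statements are equivalent.*

(A) *For all control sets and all data satisfying (ii) and (iii), every optimal process satisfies (17).*

(B) *For almost every $\xi\in\Sigma$, no root is in contact with another characteristic, and different roots have different exit points.*

*Under (B), $\Lambda=\Lambda_0$ for almost every $\xi$.*

*Proof.* Suppose (B). The bundle then consists of the roots. At almost every time on the $i$-th root, and at its exit, $Z$ has only its $i$-th component, which equals $\zeta_i$. Identity (15), with $\zeta_i$ in place of $\Delta x_i$, gives

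$$
-(\nu_i\psi_i)(\xi)\,q_i=\omega_cF_{x_i}\zeta_i\big|_{\rm exit}+\int_{T_c}w_c\big(\psi_i\,\Delta_if_i-H_{x_i}\zeta_i\big)\,dt.
$$

Substitution in (7) yields $\Lambda=\Lambda_0$, and (A) follows from Theorem 3.1.

Suppose that (B) fails. Then one of the two cases below occurs, with fixed $i\ne j$, for all $\xi$ in a Borel set $Y$ of positive measure. Take $U=\{0,1\}$. All data not specified below are zero. For a control $u$ put $E=\{u=1\}\cap Y$.

*Case 1: the root $c$ of family $i$ is in contact with a $j$-characteristic.* Let $\ell(s,t)$ be the measure of the times $\tau\le t$ at which the $i$- and $j$-characteristics through $(s,t)$ coincide in $P$. This is a Borel function, and it is positive at almost every time of a contact. After shrinking $Y$, we have for some $\kappa>0$

$$
\int_{T_c}w_c\,\ell\,dt\ge\kappa\int_{T_c}w_c\,dt,\qquad\xi\in Y.
$$

Take $p_i=u\mathbf 1_Y$, $f_j=x_i$ and $\Phi=x_i(x_j-\kappa)$. Then $x_i$ is the indicator of the union of the $i$-characteristics issuing from $E$, and $x_j\ge\ell x_i$. Hence

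$$
J(u)\ge\int_E\int_{T_c}w_c(\ell-\kappa)\,dt\,d\xi\ge0=J(0).
$$

So $u=0$ is optimal. For this control $x=0$ and $\psi_j=0$. Therefore $\Lambda_0(1,\xi)=-\kappa\int_{T_c}w_c\,dt<0$ on $Y$.

*Case 2: the roots of families $i$ and $j$ have the same exit point.* Take $p_i=p_j=u\mathbf 1_Y$, and take $F=x_i(x_j-1)$ on those sides where both components are outgoing. At an exit point where $x_i=1$ we also have $x_j=1$. Thus $J\equiv0$, and $u=0$ is optimal. But for this control $\Lambda_0(1,\xi)=-\omega_c<0$ almost everywhere on $Y$, where $c$ is the root of family $i$.

In both cases (A) fails. $\square$

**COROLLARY 4.2** *Suppose (i).*

(a) *If every set $\{a_i=a_j\}$, $i\ne j$, has zero area, then (A) holds if and only if different roots have different exit points for almost every $\xi$.*

(b) *If no difference $a_i-a_j$ changes sign in $P$, then (A) holds if and only if, for almost every $\xi$, no root of any family $i$ contains an arc in $P$ on which $a_i=a_j$ for some $j\ne i$.*

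*Proof.* Along an $i$-characteristic,

$$
\frac d{dt}\pi_j(\gamma_c(t),t)=(a_i-a_j)\,\partial_s\pi_j,\qquad \partial_s\pi_j>0.
$$

Hence $a_i=a_j$ at every non-isolated time of a contact, and (a) follows from Fubini's theorem. In case (b) the function $\pi_j(\gamma_c(t),t)$ is monotone on $T_c$. Two characteristics that meet twice in $P$ therefore share the arc in between. So any violation of (B) produces an arc as in the statement. Conversely, such an arc is a contact. $\square$

For everywhere distinct speeds, part (b) recovers the theorem of [2]. Part (a) applies, in particular, to real analytic speeds no two of which are identical.

## 5. An illustrative example

Let $S=[-2,5]$, $T=[0,1]$ and $U=\{0,1\}$. Let $b\in C^\infty(T)$ with $|b|<1$, and let $\kappa>0$. Consider

$$
x_{1t}+x_{1s}=0,\qquad x_{2t}+(1+b(t))\,x_{2s}=x_1,
$$

$$
x_1(s,0)=u(s)\mathbf 1_{[0,1]}(s),\qquad x_2(s,0)=0,
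$$

with zero values at $s=-2$, and the cost

$$
J(u)=\int_S\big(x_2(s,1)^2-\kappa x_1(s,1)\big)\,ds.
$$

Put $V(t)=\int_0^tb$ and $E=\{u=1\}\cap[0,1]$. Integration along characteristics gives

$$
J(u)=\int_0^1\!\!\int_0^1\big|E\cap(E+V(t)-V(\tau))\big|\,dt\,d\tau-\kappa|E|. \tag{18}
$$

Let $m$ be the image of Lebesgue measure on $T$ under $V$. Take $u=0$ and $\xi\in(0,1)$. For each atom $y$ of $m$, the first root is in contact with the characteristic $(2,\xi-y)$, on which $z_c(1)=m(\{y\})$. All widths equal one, and

$$
\Lambda(1,\xi)=\sum_ym(\{y\})^2-\kappa,\qquad\Lambda_0(1,\xi)=-\kappa.
$$

Keeping in (18) only the pairs with $V(t)=V(\tau)$, we get $J(u)\ge\Lambda(1,\xi)|E|$. So condition (8) is here both necessary and sufficient for the optimality of $u=0$.

**(a) Infinitely many branches.** Let $b\ge0$ vanish on infinitely many disjoint segments and be positive somewhere between any two of them. Then $m$ has infinitely many atoms. For $\kappa=\sum m(\{y\})^2$ the control $u=0$ is optimal. Omitting from (7) any one of the branches $(2,\xi-y)$ makes that expression negative. Thus the bundle cannot be replaced by a finite part of it.

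**(b) One coincidence set with two different answers.** Let $\mathcal C\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$, with gaps $(l_k,r_k)$. Let $\phi(t)=\exp(-1/(t(1-t)))$ on $(0,1)$ and $\phi=0$ elsewhere. Put

$$
b_*(t)=\sum_kc_k\,\phi'\Big(\frac{t-l_k}{r_k-l_k}\Big),
$$

with $c_k>0$ so small that the $k$-th term has $C^k$ norm less than $2^{-k}$. The zeros of $b_*$ are the points of $\mathcal C$ and the midpoints of the gaps.

For $b=b_*$, the function $V$ vanishes on $\mathcal C$, so $m(\{0\})=|\mathcal C|$. If $\kappa\le|\mathcal C|^2$, the control $u=0$ is optimal and violates (17). For $b=b_*^2$, Corollary 4.2(b) shows that (17) is necessary whatever the remaining data are. The two pairs of speeds coincide on exactly the same set. Hence no criterion stated only in terms of that set can replace (B).

**(c) A limitation of needle variations.** Keep $b=b_*^2$. Decrease the $c_k$ so that $\int_{l_k}^{r_k}b=2^{-n_k}$, where $3\le n_1<n_2<\cdots$ are integers and $n_{k+1}-n_k\to\infty$. Now minimize $-J$, with $\kappa<|\mathcal C|^2/4$. Since $m$ has no atoms, the first variation at $u=0$ equals $\kappa>0$ on $(0,1)$.

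We use the classical construction of Dirichlet sets. For large $k$ put

$$
N=2^{n_k},\qquad\delta=2^{1+n_k-n_{k+1}},\qquad E=\bigcup_{l=0}^{N-1}\Big[\frac lN,\frac{l+2\delta}N\Big].
$$

For $t,\tau\in\mathcal C$, the number $|V(t)-V(\tau)|$ is a sum of distinct terms $2^{-n_j}$. Hence $V(t)-V(\tau)=(l+\theta)/N$ with an integer $|l|\le N/2$ and $|\theta|\le\delta$. The intersection in (18) then has measure at least $\delta/2=|E|/4$. Therefore

$$
-J(\mathbf 1_E)\le\big(\kappa-|\mathcal C|^2/4\big)|E|<0,\qquad|E|=2\delta\to0 .
$$

Every short needle in $(0,1)$ raises the cost at first order, yet a variation on a scattered set of arbitrarily small measure lowers it at first order. This cannot happen in the present problem when $b$ has no zeros, because $m$ then has a bounded density and the double integral in (18) is $O(|E|^2)$. Thus Theorem 3.1 gives exactly the first-order information carried by a needle variation, but it does not give a sufficient condition for a local minimum.

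## References

[1] A.V. Arguchintsev, *Optimal Control by Hyperbolic Systems*, Fizmatlit, Moscow, 2007 (cited after [2]).

[2] A.V. Arguchintsev, *A non-classic optimality condition in the problem of control by boundary value conditions of a semi-linear hyperbolic system*, Optimization 58 (2009), pp. 755–762.

[3] A.V. Arguchintsev, *The variational optimality condition in the problem of minimizing the finite state norm by a composite system of hyperbolic and ordinary differential equations*, Vestnik S.-Petersburg Univ. Ser. 10, 19(4) (2023), pp. 540–548.

[4] A.V. Arguchintsev and V.P. Poplevko, *Variational optimality condition in the problem of control of initial boundary conditions for semilinear hyperbolic systems*, Avtomat. i Telemekh. no. 4 (2008), pp. 17–28.

[5] H. Brezis and E. Lieb, *A relation between pointwise convergence of functions and convergence of functionals*, Proc. Amer. Math. Soc. 88 (1983), pp. 486–490.

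[6] K.G. Choo, K.L. Teo, and Z.S. Wu, *On an optimal control problem involving first order hyperbolic systems with boundary controls*, Numer. Funct. Anal. Optim. 4 (1981–1982), pp. 171–190.

[7] J. Diestel and J.J. Uhl, *Vector Measures*, American Mathematical Society, Providence, 1977.

[8] L. Micheli, *Propagation of singularities for nonstrictly hyperbolic semilinear systems in one space dimension*, Trans. Amer. Math. Soc. 291 (1985), pp. 451–485.

[9] J. Rauch and M.C. Reed, *Nonlinear superposition and absorption of delta waves in one space dimension*, J. Funct. Anal. 73 (1987), pp. 152–178.

[10] V.A. Srochko, *Optimality conditions of maximum principle type for Goursat–Darboux systems*, Sib. Math. J. 25 (1984), pp. 126–133.

[11] L. Wolfersdorf, *A counter example to the maximum principle of Pontryagin for a class of distributed parameter systems*, Z. Angew. Math. Mech. 60 (1980), p. 204.
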